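# Reading solutions off marginals in Valuation-Based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Pouly and Kohlas implies that the solutions of a valuation can be assembled from solutions of its one-variable marginals. Roca-Lacostena and Cerquides refuted it with a valuation that has two tied optima. We ask when the theorem can be saved by breaking ties.

We answer this for the min-sum valuation algebra generated by any finite language of rational-valued cost functions on a finite frame. Suitable tie-breaking exists if and only if the basic linear programming relaxation is exact for the language. Unless P = NP, these are exactly the languages that can be optimized in polynomial time. When every value is the unique optimum of some one-variable valuation, the same condition holds if and only if the optima of each valuation are the tuples that are optimal in all its marginals on at most two variables. Both results fail if infinite costs are allowed.

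## 1 Introduction

Dynamic programming computes marginals of an objective function and then builds a solution from them. Shenoy [15] axiomatized this process, and Pouly and Kohlas [12] extended it to abstract valuation algebras. Their Theorem 8.1 says that a solution of one marginal can always be completed using any other marginal. Roca-Lacostena and Cerquides [13] showed that this is false, and rebuilt the theory around algorithms that coordinate their choices along a join tree. With Pouly [14], they later gave necessary conditions for such algorithms.

In the counterexample, two variables must be equal and each is indifferent between 0 and 1. Independent choices may clash, but they do not if both variables prefer 0. The theory leaves room for such a preference, since it does not require every optimum to count as a solution. So for which optimization problems does some way of breaking ties make the refuted theorem true?

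We study this for finite languages of rational-valued cost functions. The strongest general results on these languages are those of Kolmogorov, Thapper and Živný [9] and of Thapper and Živný [16]. They show that optimization is either NP-hard or solved by a linear program. In the second case, a list of optima can be merged into one by a rule that sees *how often* each variable takes each value. A marginal reveals only *which* values occur. For hard constraints, the ability to merge from frequencies is strictly weaker [10].

More is known for particular languages. The optima of a submodular function form a lattice, so each variable can take its least optimal value. Compact descriptions of all optima are known for minimum cuts [11], for $k$-submodular functions [7] and on modular semilattices [6]. In a related setting, Dalmau, Krokhin and Manokaran [3] show that, unless P = NP, constant-factor approximability requires a near-unanimity operation. Relations preserved by such an operation are determined by their projections of some bounded size [1].

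We obtain the following results.

1. Ties can be broken so that Theorem 8.1 holds exactly when the linear program is exact for the language. One rule, applied to each variable's set of optimal values, then suffices (Theorem 3).
2. If every value is the unique optimum of some one-variable valuation, the same condition characterizes when all optima can be recognized from pairwise marginals (Theorem 4).
3. The rule cannot always be a fixed ranking of the values, and neither theorem extends to infinite costs.

To our knowledge, neither characterization was known before.

## 2 Background

We first describe the valuation algebras under study and their extension sets. We then state the two results on valued constraints that we use.

**The algebra of a language.** Let $V$ be a countably infinite set of variables with a common finite nonempty frame $\Omega$. We write $\mathbf x_X$ for the restriction of a tuple to $X$, and $\diamond$ for the empty tuple. For a set $R$ of tuples, $R^{\downarrow X}$ is its set of restrictions and $R_v$ is its set of values at $v$.

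A *language* $\mathcal L$ is a finite set of functions $f:\Omega^r\to\mathbb Q$, of any arities. An *instance* with finite domain $X\subseteq V$ is a finite sum of terms $f(v_1,\dots,v_r)$ with $f\in\mathcal L$ and $v_i\in X$. Repetitions are allowed. Combination is addition, and projection is
$$\phi^{\downarrow Y}(\mathbf y)=\min\{\phi(\mathbf x)\mid \mathbf x_Y=\mathbf y\}.$$
The projections of instances form a valuation algebra $\Phi_{\mathcal L}$. We write $d(\phi)$ for the domain of $\phi$ and $\operatorname{Opt}(\phi)$ for its set of minimizers. Note that $\operatorname{Opt}(\phi^{\downarrow Y})=\operatorname{Opt}(\phi)^{\downarrow Y}$.

**Definition 1.** A language is *pointed* if each $a\in\Omega$ is the only minimizer of some one-variable valuation $u_a\in\Phi_{\mathcal L}$. Each tuple $\mathbf a$ is then the only minimizer of $U_{\mathbf a}(\mathbf x)=\sum_v u_{\mathbf a_v}(\mathbf x_v)$.

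**Extension sets.** Following [13], a *family of configuration extension sets* assigns to each $\phi$, each $X\subseteq d(\phi)$ and each $\mathbf x\in\Omega^X$ a set $E_\phi(\mathbf x)\subseteq\Omega^{d(\phi)}$. This set is $\{\mathbf x\}$ when $X=d(\phi)$. For $X\subsetneq Y\subseteq d(\phi)$ it satisfies
$$E_\phi(\mathbf x)=\{\mathbf y\mid \mathbf y_Y\in E_{\phi^{\downarrow Y}}(\mathbf x)\text{ and }\mathbf y\in E_\phi(\mathbf y_Y)\}.\tag{1}$$
The solutions of $\phi$ are $c_\phi=E_\phi(\diamond)$. The usual example is $E^{\rm opt}_\phi(\mathbf x)$, the set of cheapest tuples that extend $\mathbf x$.

### 2.1 Languages solved by linear programming

Operations on $\Omega$ act on tuples coordinate by coordinate. A probability distribution $\omega$ on $m$-ary operations *improves* a real function $f$ if
$$\mathbb E_{s\sim\omega}\,f\big(s(\mathbf x^1,\dots,\mathbf x^m)\big)\le\frac1m\sum_{i=1}^m f(\mathbf x^i)\quad\text{for all }\mathbf x^1,\dots,\mathbf x^m.\tag{2}$$
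It is a *fractional polymorphism* of $\mathcal L$ if it improves every member of $\mathcal L$. It is *symmetric* if each operation in its support is invariant under permutations of its arguments. Three facts follow directly from (2).

- **F1.** The functions improved by $\omega$ include the constants. They are closed under nonnegative linear combinations, substitution of variables and projection.
- **F2.** If $\omega$ improves $f$ and a set $B$ is closed under the support of $\omega$, then so is the set of minimizers of $f$ over $B$.
- **F3.** If $\omega$ is a fractional polymorphism of a pointed language, every $s$ in its support is idempotent: $s(a,\dots,a)=a$.

The *basic linear programming relaxation* of an instance chooses a distribution for each variable and a joint distribution for each term, with matching marginals. It minimizes the total expected cost. We call $\mathcal L$ *LP-solvable* if this gives the true minimum on every instance.

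**Theorem 1 (Kolmogorov, Thapper and Živný [9]).** *For a language, the following are equivalent: it is LP-solvable; it has a symmetric fractional polymorphism of arity 2; it has one of every arity $m\ge2$.*

**Theorem 2 (Thapper and Živný [16]).** *If $\mathcal L$ is not LP-solvable, minimizing its instances is NP-hard. If it is also pointed, some $h\in\Phi_{\mathcal L}$ has $\operatorname{Opt}(h)=\{(a,b),(b,a)\}$ with $a\ne b$.*

The second statement is proved in [16] for core languages, allowing variables to be fixed to values. A pointed language is a core. Since costs are finite, fixing a variable to $a$ can be simulated, up to an additive constant, by adding a large multiple of $u_a$ and projecting the variable out.

## 3 Breaking ties in the theorem of Pouly and Kohlas

This section states our problem and then gives two counterexamples that limit the possible answers.

### 3.1 The tie-breaking problem

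Theorem 8.1 of [12] asserts that, for all $\phi$ and all $X,Y\subseteq d(\phi)$,
$$c_\phi^{\downarrow X\cup Y}=\{\mathbf z\in\Omega^{X\cup Y}\mid \mathbf z_Y\in c_\phi^{\downarrow Y}\text{ and }\mathbf z_X\in E_{\phi^{\downarrow X}}(\mathbf z_{X\cap Y})\}.\tag{3}$$
As shown in [13], this fails for $E^{\rm opt}$.

**Definition 2.** A *tie-breaking* is a family of configuration extension sets with $\emptyset\ne E_\phi(\mathbf x)\subseteq E^{\rm opt}_\phi(\mathbf x)$ for all $\phi$ and $\mathbf x$.

We do not require the piecewise extensibility of [13], which is not a hypothesis of Theorem 8.1.

**Problem 1.** For which languages does $\Phi_{\mathcal L}$ have a tie-breaking that satisfies (3)?

We compare this property with two ways of choosing values independently.

**Definition 3.** A *local decoder* assigns a value $\delta(\mu)$ to each one-variable valuation $\mu\in\Phi_{\mathcal L}$, so that $\big(\delta(\phi^{\downarrow\{v\}})\big)_v\in\operatorname{Opt}(\phi)$ for every $\phi\in\Phi_{\mathcal L}$.

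A *consensus map* assigns a value $g(A)\in\Omega$ to each nonempty $A\subseteq\Omega$, so that $(g(R_v))_v\in\operatorname{Opt}(\phi)$ for every instance $\phi$ and every nonempty $R\subseteq\operatorname{Opt}(\phi)$.

A local decoder may use the name of the variable and all the costs in its marginal. A consensus map uses neither. It is a set function, in the sense of [4, 5], for the relations $\operatorname{Opt}(\phi)$. Its defining property passes from instances to their projections, because optima of a projection lift to optima of the instance.

### 3.2 Two counterexamples

**Counterexample 1.** *For some LP-solvable languages, no fixed ranking of the values gives a local decoder.*

Let $\Omega=\{0,\dots,4\}$ and $\mathcal L=\{|x+y-2|,\ |x+y-4|\}$. Consider two operations that return the midpoint of their arguments. One rounds half-integers to the even neighbor, the other to the odd neighbor.

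Apply both to two pairs. The coordinate sums of the two results lie in one interval between consecutive even integers, and they have the same average as the original sums. Both cost functions are convex in the sum and affine on such intervals. Hence the uniform distribution on the two operations satisfies (2), and $\mathcal L$ is LP-solvable.

For the first cost function, both variables have optimal values $\{0,1,2\}$, so a ranking must select 1. For the second, both have optimal values $\Omega$, so it must select 2. It would have to place each of 1 and 2 above the other.

**Counterexample 2.** *With infinite costs, an exact relaxation does not imply a local decoder.*

We use the relations that separate symmetric operations from set functions in [10]. On $\Omega=\{-1,0,1\}$, take the hard constraints $x+y+z\ge1$ and $x+y+z\le-1$, together with the constraints $x=a$. Rounding each variable to the sign of its expectation turns a feasible point of the relaxation into a solution.

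All one-variable marginals of the two ternary constraints are identically zero. A decoder must give the zero valuation the same value $a$ on some three variables. This requires both $3a\ge1$ and $3a\le-1$.

Pairwise marginals do not recognize solutions here either. The tuple $(0,0,0)$ violates the first constraint, although each of its pairs extends to a solution.

## 4 Solutions from marginals

We first solve Problem 1, which concerns a single optimum. We then turn to the set of all optima.

### 4.1 A necessary and sufficient condition for breaking ties

**Theorem 3.** *For a finite language $\mathcal L$ of rational-valued cost functions on a finite frame, the following are equivalent.*

1. *$\Phi_{\mathcal L}$ has a tie-breaking that satisfies (3).*
2. *$\mathcal L$ has a local decoder.*
3. *$\mathcal L$ has a consensus map.*
4. *$\mathcal L$ is LP-solvable.*

The main task is to derive 3 from 4. We shrink sets of optima repeatedly, in a way that commutes with projection, until only single tuples remain.

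**Reduction to pointed languages.** The first step adapts the usual passage to a core [8, 16].

**Lemma 1.** *If every pointed LP-solvable language has a consensus map, then so does every LP-solvable language.*

*Proof.* We use induction on $|\Omega|$, the case $|\Omega|=1$ being trivial. Let $G$ be the set of maps $\Omega\to\Omega$ that send optima to optima in every instance.

Suppose some $e\in G$ is not injective. Restricting the frame to $e(\Omega)$ preserves the minimum of every instance and cannot lower the value of its relaxation. The restricted language is therefore LP-solvable and has a consensus map $g'$. Then $g(A)=g'(e(A))$ is a consensus map for $\mathcal L$.

Otherwise $G=\{e_1,\dots,e_m\}$ is a group of permutations. Suppose $m\ge2$, and take $s$ in the support of a symmetric $m$-ary fractional polymorphism. By F2, the map $p(a)=s(e_1(a),\dots,e_m(a))$ belongs to $G$. By symmetry, $p\circ e=p$ for all $e\in G$, which contradicts $m\ge2$. So $G=\{\mathrm{id}\}$.

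By F2, no distribution on non-identity maps is now a fractional polymorphism. The minimax theorem gives nonnegative integers $z_{f,\mathbf x}$ with
$$\sum_{f,\mathbf x}z_{f,\mathbf x}\,f(e(\mathbf x))>\sum_{f,\mathbf x}z_{f,\mathbf x}\,f(\mathbf x)\qquad\text{for all }e\ne\mathrm{id}.$$
The left side, as a function of $e$, is an instance with one variable for each $a\in\Omega$. Its only optimum is the identity, so its one-variable marginals show that $\mathcal L$ is pointed. ∎

**Algebras and shrinking rules.** In Lemmas 2–7, $\mathcal L$ is pointed and LP-solvable. Fix symmetric fractional polymorphisms $\omega_m$ for all $m\ge2$, and equip $\Omega$ with the operations in their supports. A *term* is a composition of these operations and coordinate projections.

Here an *algebra* means a homomorphic image of a nonempty subalgebra of some $\Omega^n$. This class is closed under nonempty subalgebras, finite products and quotients. Identities between terms that hold on $\Omega$ hold in every algebra. In particular, all terms are idempotent by F3. Each $\operatorname{Opt}(\phi)$ is an algebra by F2.

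A subalgebra $R\subseteq B\times S$ is *subdirect* if it projects onto both factors. Its *fibers* $R[b]=\{s\mid(b,s)\in R\}$ are subalgebras, by idempotence.

**Definition 4.** A *shrinking rule* assigns to each algebra $A$ a nonempty subalgebra $F(A)$, so that $\pi(F(A))=F(B)$ for every surjective homomorphism $\pi:A\to B$.

The identity is a shrinking rule, and so is any composition of shrinking rules.

An algebra $S$ is *simple* if $|S|\ge2$ and its only congruences are equality and $S\times S$. We call a simple algebra $S$ *tight* if every subdirect $R\subseteq B\times S$ with some fiber equal to $S$ is all of $B\times S$. We construct separate rules for the two kinds of simple algebra. This division is modeled on the one between central relations and polynomially complete algebras in [17].

**Simple algebras that are not tight.** This case is where finite costs matter. The next lemma applies to powers of $\Omega$ a connectivity idea from [16].

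**Lemma 2.** *Let $B$ be a subalgebra of $\Omega^n$ and let $C$ be a nonempty proper subset of $B$. There is a subalgebra $\{\mathbf c,\mathbf a\}$ with $\mathbf c\in C$ and $\mathbf a\in B\setminus C$.*

*Proof.* Map each $\mathbf x\in B$ to the vector $(u_b(\mathbf x_i))_{b\in\Omega,\,i\le n}$. Let $P$ be the convex hull of these vectors plus the nonnegative orthant. The vectors are distinct and each is a vertex of $P$. Indeed, $U_{\mathbf x}$ singles out $\mathbf x$, and still does when its coefficients are perturbed to be strictly positive.

The vertices of a polyhedron are connected by its bounded edges, so some edge joins a point of $C$ to a point of $B\setminus C$. Its two ends are the minimizers over $B$ of a nonnegative combination of the functions $u_b(\mathbf x_i)$. By F1 and F2 they form a subalgebra. ∎

A *rounding* $\rho$ is a sequence of symmetric terms $\rho_m$, one of each arity $m\ge1$, such that $\rho_{km}$ applied to $k$ copies of a list equals $\rho_m$ applied to the list. It assigns an element $\rho(p)$ to each rational probability distribution $p$ on an algebra: apply $\rho_m$ to a list with frequencies $p$. This assignment commutes with homomorphisms.

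**Lemma 3.** *For every two-element subalgebra $\{\mathbf c,\mathbf a\}\subseteq\Omega^n$, some rounding has $\rho(p)=\mathbf a$ for all rational distributions $p$ on $\{\mathbf c,\mathbf a\}$ with $p(\mathbf a)>0$.*

*Proof.* Let $N\ge2$ and $1\le k\le N$. On a list of $k$ copies of $\mathbf a$ and $N-k$ copies of $\mathbf c$, the average of $U_{\mathbf a}$ is less than $U_{\mathbf a}(\mathbf c)$. By (2), some $s_k$ in the support of $\omega_N$ sends this list to $\mathbf a$. In particular there is a binary $t$ with $t(\mathbf a,\mathbf c)=t(\mathbf c,\mathbf a)=\mathbf a$.

The symmetric $N$-ary term $t(s_1,t(s_2,\dots,t(s_{N-1},s_N)\dots))$ returns $\mathbf a$ on every list from $\{\mathbf c,\mathbf a\}$ that contains $\mathbf a$. By repeating arguments, it defines suitable terms $\rho_m$ for all $m$ dividing $N$.

Now let $N=j!$ grow. There are finitely many operations of each arity on $\Omega$, so along a diagonal subsequence every $\rho_m$ is eventually constant. The limits form the required rounding. ∎

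Let $N_\rho(A)$ be the subalgebra generated by the elements $\rho(p)$, where $p$ ranges over the rational distributions with full support on $A$. This is a shrinking rule, because a surjection $A\to B$ maps these distributions onto those with full support on $B$.

**Lemma 4.** *If a simple algebra $S$ is not tight, then $N_\rho(S)\ne S$ for some rounding $\rho$.*

*Proof.* Take a subdirect $R\subseteq B\times S$ for which $C=\{b\mid R[b]=S\}$ is nonempty and proper. Pulling back along a surjective homomorphism, we may assume $B\subseteq\Omega^n$. Choose $\{\mathbf c,\mathbf a\}$ by Lemma 2 and $\rho$ by Lemma 3. Fix $s_0\in R[\mathbf a]$.

Let $p$ be a rational distribution with full support on $S$. Lift it to $R$ by putting mass $p(s_0)$ on $(\mathbf a,s_0)$ and mass $p(s)$ on $(\mathbf c,s)$ for each $s\ne s_0$. Rounding this lift gives $(\mathbf a,\rho(p))\in R$. Hence $N_\rho(S)\subseteq R[\mathbf a]\ne S$. ∎

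**Tight algebras.** The following argument is standard in the algebraic theory of constraints; compare [2].

**Lemma 5.** *If $S$ is tight, every subdirect $R\subseteq B\times S$ is either $B\times S$ or the graph of a homomorphism $B\to S$.*

*Proof.* First suppose that any two elements of $S$ lie in a common fiber. We show that $R=B\times S$. If not, tightness implies that no fiber is $S$. Take a set $\{s_1,\dots,s_k\}$ of least size that lies in no fiber, so that $k\ge3$. Put
$$Q=\{(x,y)\in S^2\mid x,y,s_3,\dots,s_k\text{ lie in a common fiber of }R\}.$$
This is a subalgebra by idempotence. By the choice of $k$, it is reflexive and $Q[s_3]=S$. But $(s_1,s_2)\notin Q$, contradicting tightness.

In general, let $T\subseteq S^2$ be the relation of lying in a common fiber of $R$. It is a reflexive symmetric subalgebra, so its transitive closure is a congruence. If $T$ is equality, $R$ is the graph of a homomorphism.

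Otherwise simplicity gives $T^{2^j}=S^2$ for some $j$, where powers denote relational composition. Whenever $T^{2i}=S^2$, the first paragraph applies to $T^i$ and gives $T^i=S^2$. Hence $T=S^2$, and the first paragraph applies to $R$. ∎

**Lemma 6.** *Let $\alpha,\beta,h$ be homomorphisms defined on an algebra $A$, with $h$ onto a tight algebra $S$. If $h$ factors through $(\alpha,\beta)$, then it factors through $\alpha$ or through $\beta$.*

*Proof.* Suppose it factors through neither. By Lemma 5, the images of $(\alpha,h)$ and $(\beta,h)$ are $\alpha(A)\times S$ and $\beta(A)\times S$. Each set $Z_s=\{(\alpha(a),\beta(a))\mid h(a)=s\}$ is therefore subdirect in $\alpha(A)\times\beta(A)$. These sets are pairwise disjoint, since $h$ factors through $(\alpha,\beta)$.

Take $s\ne s'$ and follow pairs of $Z_s$ and $Z_{s'}$ alternately. By finiteness we obtain a cycle with $(x_i,y_i)\in Z_s$ and $(x_{i+1},y_i)\in Z_{s'}$, with indices modulo some $m$. A symmetric $m$-ary term sends both lists of pairs to the same pair. This contradicts disjointness. ∎

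Fix one symmetric term of each arity. For a tight algebra $S$, let $o(S)$ be the result of applying the term of arity $|S|$ to a list of all elements of $S$. Isomorphisms preserve this element. Define
$$M(A)=\{a\in A\mid h(a)=o(S)\text{ for every homomorphism }h\text{ from }A\text{ onto a tight }S\}.$$

**Lemma 7.** *$M$ is a shrinking rule.*

*Proof.* Let $\pi:A\to B$ be a surjective homomorphism. The inclusion $\pi(M(A))\subseteq M(B)$ is immediate.

For the converse, let $b\in M(B)$. List the homomorphisms $h_i:A\to S_i$ onto tight algebras, one for each kernel. We find, by induction on $j$, an element $a$ with $\pi(a)=b$ and $h_i(a)=o(S_i)$ for all $i\le j$. The case $j=0$ is surjectivity.

Suppose $a$ works for $j-1$, and let $H=(\pi,h_1,\dots,h_{j-1})$. If the image of $(H,h_j)$ is $H(A)\times S_j$, we can choose an element with the same value of $H$ and the required value of $h_j$.

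Otherwise $h_j$ factors through $H$, by Lemma 5. Repeated use of Lemma 6 shows that it factors through one component of $H$. If that component is $\pi$, then $h_j(a)=o(S_j)$ because $b\in M(B)$. If it is $h_i$, the induced map $S_i\to S_j$ is an isomorphism by simplicity, and again $h_j(a)=o(S_j)$.

Thus $\pi(M(A))=M(B)$. Taking a one-element $B$ shows that $M(A)$ is nonempty. It is a subalgebra by idempotence. ∎

**Proof of Theorem 3.** We prove $4\Rightarrow3\Rightarrow1\Rightarrow2\Rightarrow4$.

*$4\Rightarrow3$.* By Lemma 1 we may assume that $\mathcal L$ is pointed. Choose a shrinking rule $F$ that minimizes $\sum_A|F(A)|$, where $A$ ranges over the nonempty subalgebras of $\Omega$.

If some $F(A)$ in this sum has more than one element, it has a simple quotient $S$. When $S$ is tight, $M(F(A))\ne F(A)$. When it is not, Lemma 4 gives $N_\rho(F(A))\ne F(A)$ for some $\rho$. Either case contradicts minimality, so all these $F(A)$ are singletons.

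Write $\langle A\rangle$ for the subalgebra generated by a set $A$, and let $g(A)$ be the element of $F(\langle A\rangle)$. For nonempty $R\subseteq\operatorname{Opt}(\phi)$, the projection to coordinate $v$ maps $\langle R\rangle$ onto $\langle R_v\rangle$. Therefore
$$\{(g(R_v))_v\}=F(\langle R\rangle)\subseteq\operatorname{Opt}(\phi).$$

*$3\Rightarrow1$.* Let $\mathbf s(\phi)=(g(\operatorname{Opt}(\phi)_v))_v$. This tuple is optimal, and $\mathbf s(\phi^{\downarrow Y})=\mathbf s(\phi)_Y$. For $\mathbf x\in\Omega^X$, define
$$E_\phi(\mathbf x)=\begin{cases}\{\mathbf s(\phi)\}&\text{if }\mathbf x=\mathbf s(\phi)_X,\\ E^{\rm opt}_\phi(\mathbf x)&\text{otherwise.}\end{cases}$$
In the first case both sides of (1) equal $\{\mathbf s(\phi)\}$. In the second, every extension of $\mathbf x$ also disagrees with $\mathbf s(\phi)$, so (1) is inherited from $E^{\rm opt}$. Thus $E$ is a tie-breaking. Both sides of (3) equal $\{\mathbf s(\phi)_{X\cup Y}\}$.

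*$1\Rightarrow2$.* Taking $X=\{v\}$ and $v\notin Y$ in (3) gives $c_\phi^{\downarrow Y\cup\{v\}}=c_\phi^{\downarrow Y}\times c_{\phi^{\downarrow\{v\}}}$. By induction, $c_\phi=\prod_v c_{\phi^{\downarrow\{v\}}}$. Any choice of $\delta(\mu)\in c_\mu$ is then a local decoder.

*$2\Rightarrow4$.* Suppose $\mathcal L$ is not LP-solvable. By Theorem 1 and the minimax theorem, there are nonnegative integers $z_{f,\mathbf x,\mathbf y}$ such that
$$\sum z_{f,\mathbf x,\mathbf y}\,f(t(\mathbf x,\mathbf y))>\sum z_{f,\mathbf x,\mathbf y}\,\frac{f(\mathbf x)+f(\mathbf y)}2$$
for every commutative $t:\Omega^2\to\Omega$. By symmetrizing, we may assume $z_{f,\mathbf x,\mathbf y}=z_{f,\mathbf y,\mathbf x}$.

Regard the left side as an instance with one variable for each pair $(a,b)$, whose tuples are all binary operations $t$. The operation $t(a,b)=a$ has the cost on the right side, so no commutative operation is optimal. Exchanging each $(a,b)$ with $(b,a)$ preserves the instance, so these two variables have the same marginal cost table.

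Only finitely many tables occur as one-variable marginals of this instance. Given a decoder, there are therefore infinitely many variables of $V$ on which it treats all these tables in the same way. Place the instance on such variables. The decoded operation is commutative, and hence not optimal. ∎

The consensus map also gives a test that needs no linear program. For an LP-solvable language and $\phi_j\in\Phi_{\mathcal L}$, the equality $\min\sum_j\phi_j=\sum_j\min\phi_j$ holds exactly when enforcing arc consistency on the relations $\operatorname{Opt}(\phi_j)$ leaves every variable some value. Indeed, applying $g$ to the surviving sets of values gives a tuple that is optimal for every $\phi_j$.

### 4.2 All solutions from pairwise marginals

Tie-breaking keeps identity (3) by discarding optima. We can instead keep all optima and use slightly larger marginals.

**Theorem 4.** *Let $\mathcal L$ be a pointed finite language of rational-valued cost functions on a finite frame. Then $\mathcal L$ is LP-solvable if and only if every $\phi\in\Phi_{\mathcal L}$ satisfies*
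$$\operatorname{Opt}(\phi)=\{\mathbf x\mid \mathbf x_I\in\operatorname{Opt}(\phi^{\downarrow I})\text{ for all }I\subseteq d(\phi)\text{ with }|I|\le2\}.\tag{4}$$

We prepare the forward implication with two lemmas. Let $\omega$ be a symmetric binary fractional polymorphism of the pointed language $\mathcal L$. Fix $\phi$ with domain $X$, and subtract a constant so that $\min\phi=0$. Write $R$ and $\bar R$ for the left and right sides of (4). Clearly $R\subseteq\bar R$. Suppose, for a contradiction, that $R\ne\bar R$.

**Cells.** Let $\mathcal K$ be the convex cone of all real functions on $\Omega^X$ improved by $\omega$, and let $L$ be its linear span. We regard a projection $k^{\downarrow I}$ as a function on $\Omega^X$, so $\mathcal K$ is closed under projection by F1.

Call a function *strict* if it lies in the relative interior of $\mathcal K$. A strict function remains strict when we add any member of $\mathcal K$, or a sufficiently small multiple of any member of $L$. A *cell* is the set of minimizers of a strict function. By F2, cells are closed under the support of $\omega$.

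The set $\bar R$ is the zero set of the nonnegative function $\sum_{|I|\le2}\phi^{\downarrow I}\in\mathcal K$. Adding a large multiple of this function shows that the minimizers *over $\bar R$* of any strict function also form a cell.

Call a cell *mixed* if it is contained in $\bar R$ and meets both $R$ and $\bar R\setminus R$. Mixed cells exist. To get one, add a large multiple of $U_{\mathbf b}$ to a strict function, for some $\mathbf b\in\bar R\setminus R$. Then add the multiple of $\phi$ that makes the minima over $R$ and $\bar R\setminus R$ equal.

Choose a mixed cell $\tau$ for which $\sigma=\tau\cap R$ is as large as possible. Let $q\ge0$ be a strict function with zero set $\tau$. Let $\mathbf a$ minimize $\phi$ over $\tau\setminus R$.

**Lemma 8.** *For every $I\subseteq X$, if $\mathbf a_I\in R^{\downarrow I}$ then $\mathbf a_I\in\sigma^{\downarrow I}$.*

*Proof.* Suppose $\mathbf y\in R$ and $\mathbf y_I=\mathbf a_I\notin\sigma^{\downarrow I}$. The function $k=(q+\phi)^{\downarrow I}$ belongs to $\mathcal K$, vanishes on $\sigma$ and is positive at $\mathbf a$. For small $\varepsilon>0$ we have $q-\varepsilon k\in\mathcal K$. Since $k$ depends only on the coordinates in $I$,
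$$h=(q-\varepsilon k)^{\downarrow I}=q^{\downarrow I}-\varepsilon k\in\mathcal K.$$
Now $q^{\downarrow I}$ vanishes on $\tau$. So $h$ vanishes on $\sigma$, and $h(\mathbf y)=h(\mathbf a)<0$.

The function $q$ is positive on $R\setminus\sigma$, a set that contains $\mathbf y$. Let $\lambda>0$ be least such that $q+\lambda h$ has a zero in $R\setminus\sigma$. Then $q+\lambda h$ is nonnegative on $R$ and vanishes on $\sigma$ and at a further point of $R$. It is negative at $\mathbf a$.

Since $\phi$ is positive outside $R$, we can choose $\nu>0$ so that $q+\lambda h+\nu\phi$ has minimum zero over $\bar R\setminus R$. This function is strict and agrees with $q+\lambda h$ on $R$. Its minimizers over $\bar R$ form a mixed cell whose intersection with $R$ properly contains $\sigma$, a contradiction. ∎

**Lemma 9.** *If $\mathbf a_I\in R^{\downarrow I}$, there is $\mathbf r\in R$ with $\mathbf r_I=\mathbf a_I$ and $\Pr_{t\sim\omega}[t(\mathbf a,\mathbf r)=\mathbf a]\ge\frac12$.*

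*Proof.* The set $\tau_I=\{\mathbf x\in\tau\mid\mathbf x_I=\mathbf a_I\}$ is the cell of the strict function $q+U_{\mathbf a_I}$. Identify each of its tuples $\mathbf x$ with the functional $\ell\mapsto\ell(\mathbf x)$ on $L$. The functions $U_{\mathbf x}$ show that these points are distinct vertices of their convex hull.

By Lemma 8, $\tau_I$ meets $R$, so the linear function $\phi$ is not minimized on this polytope at $\mathbf a$. Hence some edge joins $\mathbf a$ to a vertex $\mathbf r$ with $\phi(\mathbf r)<\phi(\mathbf a)$. The choice of $\mathbf a$ forces $\mathbf r\in R$.

Some $\ell\in L$ is minimized on the polytope exactly along this edge. Adding a small multiple of $\ell$ to $q+U_{\mathbf a_I}$ shows that $\{\mathbf a,\mathbf r\}$ is a cell. Thus $t(\mathbf a,\mathbf r)\in\{\mathbf a,\mathbf r\}$ for all $t$ in the support of $\omega$. Inequality (2) for $U_{\mathbf a}$ gives the probability bound. ∎

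**Proof of Theorem 4.** Let $\mathcal L$ be LP-solvable, and suppose $R\ne\bar R$ as above. Choose a minimal $J\subseteq X$ with $\mathbf a_J\notin R^{\downarrow J}$. Since $\mathbf a\in\bar R$, we have $|J|\ge3$.

For each $j\in J$, apply Lemma 9 to $I=J\setminus\{j\}$ and obtain $\mathbf r^j\in R$. Three events of probability at least $\frac12$ cannot be pairwise disjoint. So there are $i\ne j$ and an operation $t$ in the support of $\omega$ with
$$t(\mathbf a,\mathbf r^i)=t(\mathbf a,\mathbf r^j)=\mathbf a.$$
At each coordinate in $J$, at least one of $\mathbf r^i,\mathbf r^j$ agrees with $\mathbf a$. As $t$ is commutative, $t(\mathbf r^i,\mathbf r^j)$ agrees with $\mathbf a$ on all of $J$. It also belongs to $R$, by F2. This contradicts the choice of $J$ and proves (4).

Conversely, suppose $\mathcal L$ is not LP-solvable. Take $h$, $a$ and $b$ from Theorem 2, and subtract a constant so that $\min h=0$. Put $k(x,y)=h(x,y)+h(y,x)$ and $u(x)=\min_y h(x,y)$. We may assume $0<k(a,a)\le k(b,b)$. For a large integer $N$, all optima of
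$$k(x,y)+k(y,z)+k(x,z)+N\big(u(x)+u(y)+u(z)\big)$$
lie in $\{a,b\}^3$. The three permutations of $(a,a,b)$ are optimal, with cost $k(a,a)$. The tuple $(a,a,a)$ has cost $3k(a,a)$, so it violates (4). ∎

Equation (4) applies to every projection of $\phi$ as well. For a pointed LP-solvable language, a partial assignment therefore extends to an optimum exactly when all its restrictions to at most two variables do. Once the pairwise marginals are known, all optima can be listed in any variable order without meeting a dead end, whatever the treewidth of the instance.

## 5 Conclusions

For finite languages of rational-valued cost functions, the refuted theorem of Pouly and Kohlas can be restored by tie-breaking exactly when the basic linear programming relaxation is exact. For pointed languages, the same condition characterizes when pairwise marginals recognize all optima. Counterexample 2 shows that languages mixing costs with hard constraints need a different criterion, which we leave open.
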